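# Cancelling Tracks: Exactly Pivotal Nonlinear Scores for Distribution-Free Changepoint Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The ART framework of Cui et al. (2025) reduces $n$ observations to one sequence of ranked scores. Its guarantees hold because the scores stay exchangeable within every unknown segment, which it ensures by hiding the time order from the transformation. We show that this property can be kept exactly by far more expressive transformations. For any bounded function $f$ of $L$ observations, we construct a randomized binary transformation that preserves piecewise exchangeability for all distributions and all changepoint configurations. For independent data, on segments of length at least $CL\log^4 n$, its outputs are within total variation $5n^{-3}$ of independent coins whose bias is a strictly increasing function of $\mathbb Ef$ alone. When all segments are this long, ART can therefore monitor a nonlinear parameter, such as Kendall's tau, while ignoring nuisance changes at unknown times. In addition, any estimator that resolves the changes from $L$ observations, with high probability and a logarithmic margin, yields one rank sequence that localizes all of them to within $O(L^2\log^5 n)$, provided they are that far apart. For changes of Hellinger size $h$ among at most $n$ candidate laws, with spacing at least $Ch^{-4}\log^{11}n$, the rank signal is at least of order $h^2/\log^5 n$. Up to the logarithmic factor, this is worst-case optimal among all exchangeability-preserving transformations. With $K$ changes, symmetric transformations can lose a further factor $\sqrt K$, up to logarithms. The construction is explicit, but we do not give an efficient algorithm.

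## 1 Introduction

Distribution-free changepoint inference is simplest for scalar data. Ranks within a homogeneous segment are uniformly distributed, so one simulated threshold controls false detections over any collection of intervals. Cui et al. (2025) extended this principle to general observations. Their method, ART, maps each observation to a real score by a *symmetric* rule, which may use the whole sample but not its order. The resulting ranks are *pivotal to changes*: on intervals containing no changepoint, they have the same joint law whatever happens elsewhere.

The power of the method depends on the transformation. Cui et al. leave open how to construct optimal transformations and how to combine several scores. Symmetry creates two difficulties. First, one scoring rule must serve the whole sequence, although different changes may point in unrelated directions. Second, the law of a fixed score is linear in the law of the observation. It therefore cannot, in general, follow a nonlinear parameter and ignore the rest of the distribution.

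A natural remedy is to let each score use neighbouring observations. This appears to destroy exactness. Overlapping windows create serial dependence, and a block that contains an unknown changepoint may be distributed like neither of its neighbours. The question is thus whether a transformation can respond to an arbitrary multi-sample feature of the local distribution, and still preserve exchangeability within every segment of every possible segmentation.

### 1.1 Our contributions

We answer this question affirmatively. Call a transformation *pivotal* if it preserves piecewise exchangeability. The finite-sample error guarantees of ART hold for every such transformation.

- **Nonlinear pivotal scores (Theorem 1).** Let $\theta(P)=\int f\,dP^L$ with $|f|\le1$. We construct an exactly pivotal binary transformation. For independent data, on segments longer than $CL\log^4n$, it produces nearly independent coins whose bias depends only on $\theta(P)$, with slope at least $c/(L\log n)$.
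- **Nuisance changes (Theorem 2).** If all segments have that length, then with probability at least $1-\alpha-5n^{-3}$ every interval reported by ART contains a change *in $\theta$*. The rest of the distribution may change at unknown times.
- **Many changes in one sequence (Theorem 3).** Suppose an estimator based on $L$ observations has error at most $c/\log n$ times the smallest change, with high probability. Then one pivotal rank sequence localizes all changes at resolution $O(L^2\log^5n)$, if their spacing is at least of this order. There is no further dependence on the number of changes or on the dimension.
- **Optimality (Theorem 4).** Consider changes of Hellinger size $h$ in a dictionary of at most $n$ laws, with spacing at least $Ch^{-4}\log^{11}n$. The best worst-case rank signal is $h^2$ up to logarithmic factors, however many changes there are. In a model with $K$ changes and spacing at least $K^2/h^4$, every symmetric transformation has average signal $O(h^2\log n/\sqrt K)$.

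The construction divides the sequence at random into tracks. It weights each division by a function of the subsequences that the tracks contain. Such weights respect exchangeability automatically, but their total mass depends on the data. We remove this dependence with auxiliary tracks, each of which squares the remaining error.

### 1.2 Related literature

The closest work is Cui et al. (2025), which builds on Baranowski et al. (2019), Fryzlewicz (2024) and Jia et al. (2024). Other finite-sample methods calibrate windows or candidate splits separately (Jang and Walther, 2024; Hore and Ramdas, 2026a,b; Peng et al., 2026). They can use order-dependent statistics, but they do not reduce the data to one piecewise exchangeable sequence, and their null hypotheses concern the whole distribution. Tests for a change in Kendall's tau have been calibrated asymptotically under stationarity (Dehling et al., 2017).

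Theorem 1 can be viewed as a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005) for a source that changes at unknown times, with the output aligned to the input. Hao et al. (2021) estimate a variance without bias and without locating the mean changes. This controls one expectation of a quadratic statistic, whereas we need the joint law of $n$ outputs. Garivier (2026) studies the extraction of fair bits from piecewise exchangeable data. Linear operators preserving symmetries of this type appear, without positivity constraints, in Hivert and Thiéry (2009). We know of no earlier pivotal transformation with the properties in Theorem 1.

Several tools are borrowed. Our weights are polymer partition functions (Gruber and Kunz, 1971), and their positivity follows by an induction in the style of Dobrushin (1996). The cancellation step resembles Graeffe's root-squaring. Theorem 3 uses the exponentially shifted partitions of Miller et al. (2013), and Theorem 4(iii) uses the dyadic argument of Rademacher and Menshov. Kolmogorov-type aggregation is classical; see Padilla et al. (2021).

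### 1.3 Structure and notations

Section 2 presents the construction. Section 3 develops its consequences for multiple changepoint analysis, and Section 4 concludes. Proofs are in the supplementary material.

**Notations.** Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. Intervals consist of integers. The letters $c,C$ denote positive universal constants that may change between occurrences. The map $\sigma_i$ swaps coordinates $i$ and $i+1$. Total variation distance is $\mathrm{TV}$, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. A *word* $y$ is a finite sequence of observations, $|y|$ is its length, and $y_A$ is its subsequence on the positions $A$.

## 2 Methodology and key principles

### 2.1 Data and changepoint model

The observations $Z_1,\dots,Z_n$ are independent and take values in a standard Borel space $\mathcal Z$. There are changepoints $0=\tau_0<\tau_1<\dots<\tau_{K+1}=n$. On the segment $I_k=(\tau_{k-1},\tau_k]$ the observations have law $P_k$, with $P_k\ne P_{k+1}$. Write $m=\min_k|I_k|$. An interval *straddles* $\tau$ if it contains both $\tau$ and $\tau+1$.

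**Example 1 (Changes in dependence).** For $z=(x,y)\in\mathbb R^2$, take $L=2$ and $f(z,z')=\operatorname{sgn}\{(x-x')(y-y')\}$. Then $\int f\,dP^2$ is Kendall's tau. Changes in the margins that leave it fixed are nuisances.

**Example 2 (Many candidate scores).** Functions $g_1,\dots,g_M:\mathcal Z\to[0,1]$ are given. At each changepoint the mean of some $g_j$ moves by at least $\gamma$. The relevant $j$ is unknown and may differ between changepoints.

### 2.2 Transformation, ranking and aggregation

A *transformation* is a Markov kernel that maps $Z=(Z_1,\dots,Z_n)$ to real scores $S=(S_1,\dots,S_n)$.

**Definition 1 (Pivotal transformation).** A transformation is pivotal if, for every $i\in[n-1]$ and every random vector $Z$ with $Z\overset d=\sigma_iZ$, the scores satisfy $S\overset d=\sigma_iS$.

Adjacent transpositions generate the permutations of an interval. A pivotal transformation thus preserves exchangeability within segments, for all segmentations at once. A transformation is *symmetric* if $S_t=\mathbb S(Z_t;Z)$ and $\mathbb S$ is invariant under permutations of its second argument. Symmetric transformations are pivotal.

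We recall the remaining steps of ART. Let $R_t$ be the rank of $S_t$, with ties broken by iid uniform variables. For each interval $I$ in a prespecified collection, compute a statistic $T_I$ from the relative ranks within $I$. Simulate $\max_IT_I$ from $B$ uniform permutations. Let $t_{\alpha,B}$ be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest simulated value, or $\infty$ if this index exceeds $B$. Call $I$ *significant* if $T_I>t_{\alpha,B}$.

The localization algorithm starts from the range $[1,n]$. Within a range $[s,e]$, it reports a shortest significant interval $[s',e']$, if there is one, and recurses on $[s,s']$ and $[e',e]$.

**Proposition 1.** *For a pivotal transformation, the within-segment rank vectors are independent and uniform. Hence, with probability at least $1-\alpha$, every significant interval straddles a changepoint.*

This is the argument of Cui et al. (2025), with symmetry replaced by the property that it was used to obtain. It gives their error guarantees for testing, localization and post-detection inference.

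### 2.3 The cancelling-track transformation

An *activity* is a measurable real function $a$ on nonempty words. For $\lambda\ge1$, define

$$
|a|_\ell=\sup_{|y|=\ell}|a(y)|,\qquad \|a\|_\lambda=\lambda\sum_{\ell\ge1}|a|_\ell\,e^{\ell/\lambda},\qquad G_a(y)=\sum_{\mathcal I}\prod_{I\in\mathcal I}a(y_I).
$$

The last sum runs over all families $\mathcal I$ of disjoint nonempty intervals of positions in $y$. The empty family contributes $1$. When $\|a\|_\lambda\le1/8$, the weight $G_a$ is positive (Lemma S.1).

**Lemma 1 (Cancellation).** *If $\|a\|_\lambda\le1/8$, there is an explicit activity $a'$ with $\|a'\|_{8\lambda}\le64\|a\|_\lambda^2$ such that, for every word $y$,*

$$
2^{-|y|}\sum_{A\subset[|y|]}G_a(y_A)\,G_{-a}(y_{A^c})=G_{a'}(y).
$$

Thus, splitting a word at random between two tracks with opposite activities leaves an effect of second order, uniformly in the data.

Fix a measurable $f:\mathcal Z^L\to[-1,1]$, and write $\theta(P)=\int f\,dP^L$. Let $J$ be the least integer with $2^J\ge4\log n$.

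**Algorithm 1 (Cancelling tracks).**

1. Set $a_0=f/(500L)$ on words of length $L$, and $a_0=0$ on other words. Set $a_{j+1}=a_j'$ for $j<J$.
2. Give track $0$ the activity $b_0=a_0$ and the probability $p_0=2^{-J}$. For $1\le j\le J$, give track $j$ the activity $b_j=-a_{j-1}$ and the probability $p_j=2^{j-1-J}$.
3. For data $z$ and labels $w\in\{0,\dots,J\}^n$, let $z^{(j)}$ be the subsequence with label $j$, and put
$$
\Lambda(z,w)=\prod_{t=1}^np_{w_t}\prod_{j=0}^JG_{b_j}\big(z^{(j)}\big).
$$
4. Draw $w$ with probability $\Lambda(z,w)/(1+n^{-3})$, and output $S_t=\mathbf 1\{w_t=0\}$. With the remaining probability, output the zero sequence.

For $\theta\in[-1,1]$, let $\varrho(\theta)$ be the solution of $\varrho^L-\varrho^{L-1}=\theta/(500L)$ with $|\varrho-1|\le1/(8L)$. Put $\psi(\theta)=2^{-J}\varrho(\theta)$.

**Theorem 1.** *Algorithm 1 is well defined, and $\psi'\ge1/(8000L\log n)$. For a universal constant $C_0$, the following hold.*

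*(i) (Exactness) The transformation is pivotal.*

*(ii) (Nonlinear response) In the model of Section 2.1, call $I_k$ long if $|I_k|\ge C_0L\log^4n$. The joint law of the scores on all long segments is within total variation $5n^{-3}$ of independent Bernoulli variables with success probability $\psi(\theta(P_k))$ on $I_k$.*

*Both statements remain true if the algorithm, with the same $n$, is applied to a shorter sequence.*

Part (i) places no condition on the segment lengths. Part (ii) includes the observations next to each changepoint. The bias switches at the exact location of the change, although the transformation never estimates that location.

## 3 Multiple changepoint analysis

### 3.1 Rank signal and localization

For a set of positions $I$, let $F_I(x)=|I|^{-1}|\{t\in I:R_t\le x\}|$. The *rank signal* at $\tau_k$ is

$$
\kappa_k=\|F_{I_k}-F_{I_{k+1}}\|_\infty .
$$

Up to $O(1/m)$, it bounds the empirical Wilcoxon contrast between the two segments, which drives the rank CUSUM aggregation. We use the aggregation

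$$
T_I=\max_{I=I'\cup I''}\frac{|I'||I''|}{|I|^{3/2}}\,\|F_{I'}-F_{I''}\|_\infty ,
$$

where the maximum is over splits into two consecutive nonempty intervals. *Kolmogorov ART* applies this statistic to all intervals of length at least two, with $1/\alpha\le B\le n$.

We say that it *localizes at resolution $\ell$* if it reports exactly one interval for each changepoint and no others, and each interval straddles only its own changepoint and has length at most $\ell$.

**Proposition 2.** *Let the transformation be pivotal, let $\kappa\in(0,1]$, and put $d=\lceil75\kappa^{-2}\log n\rceil$. If $m\ge3d$, then Kolmogorov ART localizes at resolution $2d$ with probability at least $\Pr(\min_k\kappa_k\ge\kappa)-\alpha-3n^{-2}$.*

### 3.2 Inference on a parameter under nuisance changes

Let $\mathcal T_\theta=\{\tau_k:\theta(P_k)\ne\theta(P_{k+1})\}$ be the changepoints of the parameter.

**Theorem 2.** *Use the scores of Algorithm 1, and suppose $m\ge C_0L\log^4n$.*

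*(i) For any aggregation and prespecified intervals, with probability at least $1-\alpha-5n^{-3}$, every significant interval straddles a point of $\mathcal T_\theta$.*

*(ii) Suppose every nonzero jump of $\theta$ has size at least $\Delta$. Suppose also that the points of $\mathcal T_\theta\cup\{0,n\}$ are at least $\ell=CL^2\Delta^{-2}\log^3n$ apart. Then Kolmogorov ART localizes $\mathcal T_\theta$ at resolution $\ell$ with probability at least $1-\alpha-Cn^{-2}$.*

The proof of (i) applies to any procedure that is valid for piecewise iid binary data. Applied to our scores, such a procedure becomes a procedure for $\theta$, at an additional error of $5n^{-3}$. This includes conformal confidence sets and lower bounds on the number of changes (Hore and Ramdas, 2026a,c).

**Example 1 (Revisited).** Changes of size $\Delta$ in Kendall's tau, under the spacing condition in (ii), are localized at resolution $O(\Delta^{-2}\log^3n)$. Nuisance changes may occur as often as every $C\log^4n$ observations. No fixed score, randomized or not, can ignore such nuisances and remain informative. Every point mass has $\theta=0$, so a score whose law depends only on $\theta$ has the same law at every observation.

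### 3.3 Localization with a black-box estimator

Let $(\Theta,\operatorname{dist})$ be a separable metric space, let $\hat\vartheta:\mathcal Z^L\to\Theta$ be any measurable estimator, and let $r>0$.

**Assumption 1.** There are points $\vartheta_1,\dots,\vartheta_{K+1}\in\Theta$ such that:

(i) (Accuracy) $P_k^L\{\operatorname{dist}(\hat\vartheta,\vartheta_k)>r\}\le n^{-3}$ for all $k$.

(ii) (Change sizes) $\operatorname{dist}(\vartheta_k,\vartheta_{k+1})\ge41r\log(10n)$ for all $k$.

(iii) (Change spacings) $m\ge C_1L^2\log^5n$, for a sufficiently large universal constant $C_1$.

**Theorem 3.** *There is a pivotal transformation, depending only on $n$, $r$, the metric and $\hat\vartheta$, such that under Assumption 1,*

$$
\Pr\Big\{\min_k\kappa_k\ge\frac{c}{L\log^2n}\Big\}\ge1-Cn^{-2}.
$$

*Under the same assumption, Kolmogorov ART localizes at resolution $CL^2\log^5n$ with probability at least $1-\alpha-Cn^{-2}$.*

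The transformation is pivotal whether or not Assumption 1 holds. A poor estimator can reduce power, but cannot invalidate Proposition 1.

**Example 2 (Revisited).** Let $\hat\vartheta$ be the vector of the $M$ sample means, with the maximum norm, and take $r=\gamma/\{41\log(10n)\}$. By Hoeffding's inequality, $L=O\{\gamma^{-2}\log(Mn)\log^2n\}$ suffices. The $M$ scores are merged into one pivotal sequence with resolution $O\{\gamma^{-4}\log^2(Mn)\log^9n\}$, when the spacing is at least of this order.

Running $M$ separate analyses with a Bonferroni correction would give shorter intervals in this example. The point of Theorem 3 is that a *single* exactly pivotal sequence can retain all the changes.

### 3.4 Optimal transformations

**Theorem 4.** *Let $0<h^2\le1/2$.*

*(i) (Attainability) For every dictionary $\mathcal Q$ of at most $n$ laws, there is a pivotal transformation with the following property. If all $P_k\in\mathcal Q$, all $H(P_k,P_{k+1})\ge h$, and $m\ge Ch^{-4}\log^{11}n$, then*

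$$
\Pr\{\min_k\kappa_k\ge ch^2/\log^5n\}\ge1-Cn^{-2}.
$$

*(ii) (All pivotal transformations) For every pivotal transformation, every model and every $k$,*

$$
\mathbb E\kappa_k\le2\,\mathrm{TV}(P_k,P_{k+1})+C\sqrt{(\log n)/m}.
$$

*(iii) (Symmetric transformations) Let $K\ge3$ be odd, $m\ge K^2/h^4$ and $n=(K+1)m$. There is a model with $K$ changes, segments of length $m$, $H(P_k,P_{k+1})\ge h$ and $\mathrm{TV}(P_k,P_{k+1})\le2h^2$, in which every symmetric transformation satisfies*

$$
\frac1K\sum_{k=1}^K\mathbb E\kappa_k\le\frac{Ch^2\log n}{\sqrt K}.
$$

The bounds (ii) and (iii) hold even if the transformation is chosen with knowledge of the true laws.

A sequence alternating between $\delta_0$ and $(1-2h^2)\delta_0+2h^2\delta_1$ has $H\ge h$ and $\mathrm{TV}=2h^2$. Under the spacing in (i), the best expected signal that can be guaranteed therefore lies between $ch^2/\log^5n$ and $Ch^2$, for any number of changes.

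The gain over symmetry can be polynomial in $n$. Take $h$ constant and $K\asymp n^{1/3}$ in the model of (iii). Our transformation gives every change a signal of at least $c/\log^5n$. Every symmetric transformation has average expected signal $O(n^{-1/6}\log n)$.

Part (ii) also shows that the factor $1/L$ in Theorem 1 cannot be improved in general, when $n$ is large relative to $L$. Take binary data and $f(y)=\max_iy_i$. Between $\mathrm{Bernoulli}(0)$ and $\mathrm{Bernoulli}(1/L)$, the parameter moves by at least $1-e^{-1}$, while the total variation distance is $1/L$.

## 4 Conclusion

Pivotalness to changes does not require symmetric scores. Any bounded multi-sample parameter can be encoded in a sequence that preserves piecewise exchangeability exactly. On sufficiently long segments, this gives distribution-free inference that ignores nuisance changes, and a worst-case rank signal that is optimal up to logarithms.

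Several questions remain. Our optimality result concerns the worst-case rank signal. We do not claim that the resolution $L^2$ is optimal, nor that a signal proportional to total variation is attainable for every change. The constants and logarithmic powers have not been optimized. Finally, Algorithm 1 is offline and is defined through exponentially large sums, so an efficient or streaming version would be valuable.

---

# Supplementary material

## S.1 Properties of the weights

### S.1.1 Positivity

**Lemma S.1.** *Let $\delta=\|a\|_\lambda\le1/8$. Let $\omega(I)$ be real numbers, indexed by intervals, with $|\omega(I)|\le|a|_{|I|}$. Let $g(u,v]$ be the sum of $\prod_{I\in\mathcal I}\omega(I)$ over families $\mathcal I$ of disjoint subintervals of $(u,v]$. Then $g(u,v]>0$. Adding one position at either end multiplies it by a factor in*

$$
[1-\delta/\lambda,\,1+\delta/\lambda]\subset[e^{-1/(7\lambda)},\,e^{1/(7\lambda)}].
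$$

*Proof.* Classify the families by the interval that contains $v$, if any:

$$
g(u,v]=g(u,v-1]+\sum_{\ell=1}^{v-u}\omega(v-\ell,v]\,g(u,v-\ell]. \tag{S.1}
$$

By induction, $0<g(u,v-\ell]\le e^{\ell/(7\lambda)}g(u,v-1]$. The sum in (S.1) is therefore at most $(\delta/\lambda)g(u,v-1]$ in absolute value. The left end is treated in the same way. ∎

The lemma applies to $G_a(y)$, with $\omega(I)=a(y_I)$. If $Y$ has independent letters, it also applies to $\mathbb EG_a(Y)$, with $\omega(I)=\mathbb Ea(Y_I)$, because disjoint intervals are independent.

### S.1.2 Proof of Lemma 1

**The identity.** Colour the positions of $y$ with independent fair signs. A *brick* is a nonempty set of positions of one colour that are consecutive among the positions of that colour. Its *span* is the smallest interval containing it. A brick $V$ has weight $\pm a(y_V)$, according to its colour. The left side of the identity is the expected sum, over families of disjoint bricks, of the product of their weights.

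Call a nonempty family *connected on an interval $I$* if its spans have union $I$ and any two neighbouring positions in $I$ lie in a common span. Every family decomposes uniquely into connected families on disjoint intervals. Whether a set is a brick depends only on the colours in its span. The expectation therefore factorizes over these intervals, and the colours outside them sum out. The identity follows, with

$$
a'(y)=\mathbb E\sum_{\mathcal V\text{ connected on }[|y|]}\ \prod_{V\in\mathcal V}\{\pm a(y_V)\}.
$$

Reversing all colours negates each term with a single brick. These terms cancel, so only families with $r\ge2$ bricks remain.

**The bound.** Put $\delta=\|a\|_\lambda$. Fix starting points $1=s_1<\dots<s_r$ and sizes $\ell_1,\dots,\ell_r$. Colour all positive integers with fair signs. Let $V_i$ consist of the first $\ell_i$ positions, from $s_i$ onwards, that have the colour of $s_i$. Then $M=\max\bigcup_iV_i$ is an almost surely finite stopping time. Let $E$ be the event that the $V_i$ are disjoint and connected on $[M]$. We have

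$$
\|a'\|_{8\lambda}\le8\lambda\sum_{r\ge2}\ \sum_{\ell_1,\dots,\ell_r}\prod_i|a|_{\ell_i}\sum_{s_2,\dots,s_r}\mathbb E\big[e^{M/(8\lambda)};E\big]. \tag{S.2}
$$

Call $V_i$ *open at $t$* if $s_i<t\le\max V_i$. This is determined by the colours before $t$. For $t\ge2$, let $\xi_t$ indicate that $t$ has the colour of the open brick of least index, using the colour $+$ if no brick is open. Given the past, $\xi_t$ is a fair bit.

On $E$, some brick is open at every $t\in[2,M]$, and $\xi_t=1$ puts $t$ in that brick. Position $1$ also belongs to a brick, so

$$
\sum_{t=2}^M\xi_t\le\sum_i\ell_i-1\quad\text{on }E.
$$

For $\lambda\ge1$, we have $(1+e^{-1/\lambda})/2\le e^{-3/(8\lambda)}$. Hence

$$
\exp\Big\{\frac{3(t-1)}{8\lambda}-\frac1\lambda\sum_{u=2}^t\xi_u\Big\}
$$

is a nonnegative supermartingale that starts at $1$. Optional stopping gives $\mathbb E[e^{3M/(8\lambda)};E]\le e^{\sum_i\ell_i/\lambda}$. Since $M\ge s_r$,

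$$
\mathbb E[e^{M/(8\lambda)};E]\le e^{\sum_i\ell_i/\lambda}\,e^{-s_r/(4\lambda)}.
$$

Summing over the gaps $s_{i+1}-s_i$ gives $\sum_{s_2,\dots,s_r}e^{-s_r/(4\lambda)}\le(4\lambda)^{r-1}$. Substituting in (S.2),

$$
\|a'\|_{8\lambda}\le8\lambda\sum_{r\ge2}(\delta/\lambda)^r(4\lambda)^{r-1}=\frac{32\delta^2}{1-4\delta}\le64\delta^2. \qquad\blacksquare
$$

### S.1.3 Expected weights under changes

Let $\delta=\|a\|_\lambda\le1/8$. For a law $P$, put $\bar a_\ell=\int a\,dP^\ell$. The continuous map $\rho\mapsto1+\sum_\ell\bar a_\ell\rho^{1-\ell}$ sends $[1-\delta/\lambda,1+\delta/\lambda]$ into itself. Let $\rho_a(P)$ be a fixed point in this interval.

For a vector $N=(N_1,\dots,N_{K+1})$ of nonnegative integers, let $\Gamma_a(N)=\mathbb EG_a(Y)$. Here $Y$ has independent letters: $N_1$ from $P_1$, followed by $N_2$ from $P_2$, and so on. Write $e_k$ for the $k$-th unit vector.

**Lemma S.2.** *For all $N$ and $k$,*

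$$
\Big|\log\frac{\Gamma_a(N+e_k)}{\Gamma_a(N)}-\log\rho_a(P_k)\Big|\le5e^{-N_k/(4\lambda)}.
$$

*Proof.* Write $\rho=\rho_a(P_k)$, and define $\bar a_\ell$ using $P_k$. Let the $k$-th block occupy $(x-N_k,x]$ in $Y$. Obtain $Y'$ by inserting one more letter from $P_k$ after position $x$. Let $\omega$ and $\omega'$ be the expected interval weights of $Y$ and $Y'$.

Let $g_u$ be the expected weight of the first $u$ letters of $Y'$. For $u\le x$, this is also the value for $Y$. For $v\ge x$, let $h_v$ be the expected weight of the letters of $Y$ after position $v$. We repeatedly use $\ell\le\lambda e^{\ell/(2\lambda)}$ and $1/7+1/2+1/4<1$.

*Step 1: prefix ratios.* Put $r_u=g_u/g_{u-1}$. We claim that

$$
|r_u-\rho|\le\lambda^{-1}e^{-s/(4\lambda)}\quad\text{for }u=x-N_k+s,\quad1\le s\le N_k+1. \tag{S.3}
$$

By (S.1),

$$
r_u=1+\sum_{\ell\le u}\frac{\omega'(u-\ell,u]}{r_{u-1}\cdots r_{u-\ell+1}},
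$$

and $\omega'(u-\ell,u]=\bar a_\ell$ for $\ell\le s$. All the ratios, and $\rho$, lie in $[e^{-1/(7\lambda)},e^{1/(7\lambda)}]$. Therefore

$$
\big|(r_{u-1}\cdots r_{u-\ell+1})^{-1}-\rho^{1-\ell}\big|\le e^{\ell/(7\lambda)}\sum_{i=1}^{\ell-1}|r_{u-i}-\rho|.
$$

Subtract the fixed-point equation and use induction on $s$:

$$
|r_u-\rho|\le\sum_{\ell\le s}|a|_\ell\,e^{\ell/(7\lambda)}\frac\ell\lambda e^{-(s-\ell)/(4\lambda)}+2\sum_{\ell>s}|a|_\ell\,e^{\ell/(7\lambda)}\le\frac{3\delta}\lambda e^{-s/(4\lambda)}.
$$

This proves (S.3).

*Step 2: the whole word.* Classify the families by the interval, if any, that crosses the right end of the block:

$$
\begin{aligned}
\Gamma_a(N)&=g_xh_x+\sum_{0\le u<x<v}g_u\,\omega(u,v]\,h_v,\\
\Gamma_a(N+e_k)&=g_{x+1}h_x+\sum_{-1\le u<x<v}g_{u+1}\,\omega'(u+1,v+1]\,h_v.
\end{aligned}
$$

There are at most $\ell$ pairs $(u,v)$ with $v-u=\ell$. For each of them, Lemma S.1 bounds $g_uh_v$ and $g_{u+1}h_v$ by $e^{\ell/(7\lambda)}g_xh_x$. It follows that both

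$$
\frac{\Gamma_a(N)}{g_xh_x}\quad\text{and}\quad\frac{\Gamma_a(N+e_k)}{g_{x+1}h_x}
$$

lie in $[7/8,9/8]$.

If $x-u\le N_k$, then $\omega'(u+1,v+1]=\omega(u,v]$, and (S.3) applies to $r_{u+1}$ with $s\ge N_k-\ell$. All other terms have $\ell>N_k$. Consequently,

$$
\begin{aligned}
\frac{|\Gamma_a(N+e_k)-\rho\Gamma_a(N)|}{g_xh_x}
&\le\frac{e^{-N_k/(4\lambda)}}\lambda+\sum_\ell|a|_\ell\,e^{\ell/(7\lambda)}\frac\ell\lambda e^{-(N_k-\ell)/(4\lambda)}+3\sum_{\ell>N_k}\ell|a|_\ell\,e^{\ell/(7\lambda)}\\
&\le(1+4\delta)e^{-N_k/(4\lambda)}.
\end{aligned}
$$

Both $\rho$ and $\Gamma_a(N+e_k)/\Gamma_a(N)$ exceed $1/2$. Dividing by $\Gamma_a(N)/(g_xh_x)\ge7/8$ and taking logarithms gives the result. ∎

## S.2 Proof of Theorem 1

**Step 1: normalization.** Put $\lambda_j=8^jL$ and $\delta_j=\|a_j\|_{\lambda_j}$. We have $64\delta_0\le64e/500<e^{-1}$, and Lemma 1 gives $64\delta_{j+1}\le(64\delta_j)^2$. Hence

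$$
\delta_j\le e^{-2^j}/64,\qquad\delta_J\le n^{-4}/64,\qquad2^J<8\log n,\qquad\lambda_J\le512L\log^3n.
$$

In particular, all the weights $G_{b_j}$ are positive.

Note that $p_j=p_0+\dots+p_{j-1}$ for $j\ge1$. Under iid labels with law $p$, the positions with labels at most $j$ are therefore divided by fair coins between label $j$ and labels below $j$. Applying Lemma 1 for $j=1,\dots,J$ in turn gives

$$
\sum_w\Lambda(z,w)=G_{a_J}(z) \tag{S.4}
$$

for words $z$ of any length. If $|z|\le n$, Lemma S.1 places this sum in $[1-n^{-3},1+n^{-3}]$. Algorithm 1 is thus well defined, and it uses its fallback output with probability at most $2n^{-3}$.

**Step 2: exactness.** Suppose $Z\overset d=\sigma_iZ$. If $w_i=w_{i+1}$, then $\sigma_iw=w$. Otherwise, swapping positions $i$ and $i+1$ in both $z$ and $w$ leaves every subsequence $z^{(j)}$ unchanged. Thus $\Lambda(\sigma_iz,\sigma_iw)=\Lambda(z,w)$, and

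$$
\mathbb E\Lambda(Z,\sigma_iw)=\mathbb E\Lambda(\sigma_iZ,\sigma_iw)=\mathbb E\Lambda(Z,w).
$$

So $w$ and $\sigma_iw$ are equally likely in both cases. The fallback output is also invariant under $\sigma_i$. This proves (i).

**Step 3: the labels on a long segment.** Conditional on not using the fallback, the law of $w$ is proportional to

$$
\prod_tp_{w_t}\prod_{j=0}^J\Gamma_{b_j}(N^j),
$$

where $N^j_k$ counts label $j$ in $I_k$. Fix a long segment $I_k$, and condition also on all labels outside it. Put

$$
\rho_j=\rho_{b_j}(P_k),\qquad\bar\rho=\sum_jp_j\rho_j,\qquad q_j=p_j\rho_j/\bar\rho\ge p_j/2.
$$

The activity $b_j$ has norm at most $1/8$ at scale $\mu_j$, where $\mu_0=L$ and $\mu_j=\lambda_{j-1}$ for $j\ge1$. These scales satisfy $\sum_j\mu_j\le\lambda_J$ and $p_j/\mu_j\ge1/\lambda_J$.

By Lemma S.2, $\Gamma_{b_j}(N^j)/\rho_j^{N^j_k}$ has a positive limit as $N_k^j\to\infty$, with the other counts fixed. Divide each factor by its limit, and sum the bound of the lemma from $N_k^j$ onwards. The conditional law of the labels in $I_k$ then has density proportional to a function $\varphi$, relative to iid labels with law $q$, where

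$$
|\log\varphi|\le25\sum_j\mu_j\exp\{-N^j_k/(4\mu_j)\}\le25\lambda_J.
$$

Let $A$ be the event that $N^j_k\ge p_j|I_k|/4$ for all $j$. Under iid labels with law $q$, Chernoff's inequality gives

$$
\Pr\nolimits_q(A^c)\le(J+1)\exp\{-|I_k|/(128\log n)\}.
$$

On $A$, we have $|\log\varphi|\le25\lambda_J\exp\{-|I_k|/(16\lambda_J)\}$.

Now use $C_0L\log^4n\le|I_k|\le n$ and $\lambda_J\le512L\log^3n$. For $C_0$ sufficiently large,

$$
|\log\varphi|\le n^{-5}\ \text{ on }A,\qquad e^{25\lambda_J}\Pr\nolimits_q(A^c)\le n^{-5}.
$$

Hence $\mathbb E_q|\varphi-1|\le3n^{-5}$. The conditional law is therefore within total variation $3n^{-5}$ of the iid law $q$, whatever the labels outside $I_k$. Coupling the long segments one at a time shows that their labels are jointly within $3n^{-4}$ of the corresponding product law.

**Step 4: the success probability.** Apply (S.4) to $T$ iid letters from $P_k$, and take expectations. By Lemma S.2, the left side is within factors independent of $T$ of

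$$
\sum_w\prod_{t=1}^Tp_{w_t}\rho_{w_t}=\bar\rho^{\,T}.
$$

By Lemma S.1, the right side lies between $(1-\delta_J)^T$ and $(1+\delta_J)^T$. Letting $T\to\infty$ gives $|\bar\rho-1|\le\delta_J$. Thus $|q_0-p_0\rho_0|\le n^{-4}$.

The fixed-point equation for $\rho_0$ reads

$$
\rho_0^L-\rho_0^{L-1}=\theta(P_k)/(500L).
$$

For $|\varrho-1|\le1/(8L)$, the derivative of $\varrho^L-\varrho^{L-1}$ is $\varrho^{L-2}\{1+L(\varrho-1)\}\in[1/2,2]$. So $\varrho(\theta)$ is well defined, $p_0\rho_0=\psi(\theta(P_k))$, and

$$
\psi'\ge\frac{2^{-J}}{1000L}\ge\frac1{8000L\log n}.
$$

The total error is at most $2n^{-3}+3n^{-4}+n\cdot n^{-4}\le5n^{-3}$, which proves (ii). The proof used only that the length of the sequence is at most $n$. ∎

## S.3 Proofs of Propositions 1 and 2 and Theorem 2

### S.3.1 Proof of Proposition 1

The scores, paired with their tie-breakers, have a law that is invariant under all permutations within segments. This group acts transitively on the tuples of within-segment rankings. The tuple is therefore uniform.

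It follows that the statistics on intervals straddling no changepoint have the same joint law as under a uniform permutation of $[n]$. Their maximum is stochastically dominated by a variable that is exchangeable with the $B$ simulated maxima. That variable exceeds $t_{\alpha,B}$ with probability at most $\alpha$. ∎

### S.3.2 Proof of Proposition 2

Put $u=\sqrt{3\log n}$. Given the set of ranks in $I_k$, the ranks in a fixed subset $I\subset I_k$ form a sample without replacement. Hoeffding's inequality for such samples, with a union bound over $n$ thresholds, gives

$$
\Pr\{\|F_I-F_{I_k}\|_\infty>u/\sqrt{|I|}\}\le2ne^{-2u^2}=2n^{-5}. \tag{S.5}
$$

Apply this to all intervals within a segment. Apply it also to all intervals in the $B$ simulated permutations, each viewed as one segment. All these bounds hold except with probability $2(B+1)n^{-3}\le3n^{-2}$. Work on this event, on the event of Proposition 1, and on $\{\min_k\kappa_k\ge\kappa\}$.

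Each simulated statistic is at most

$$
\max_{0\le p\le1}u\sqrt{p(1-p)}\,(\sqrt p+\sqrt{1-p})\le u.
$$

Since $B\ge1/\alpha$, this gives $t_{\alpha,B}\le u$. On the window $(\tau_k-d,\tau_k+d]$, the statistic is at least

$$
2^{-3/2}(\kappa\sqrt d-2u)\ge2^{-3/2}\cdot3u>u.
$$

So every such window is significant.

We claim that each range visited by the algorithm contains the window of every changepoint that it straddles. This is true of $[1,n]$. A range that straddles no changepoint contains no significant interval.

In any other range, the selected interval has length at most $2d$ and straddles some $\tau_k$. Because $m\ge3d$, it straddles no other changepoint and meets no other window. The two new ranges therefore satisfy the claim, and neither straddles $\tau_k$. Induction completes the proof. ∎

### S.3.3 Proof of Theorem 2

By Theorem 1(ii), at a cost of $5n^{-3}$ we may replace the scores by independent Bernoulli variables with parameters $\psi(\theta(P_k))$. Since $\psi$ is strictly increasing, the changepoints of this sequence are exactly $\mathcal T_\theta$. Proposition 1, applied to the identity transformation, gives (i).

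For (ii), put $\kappa=\Delta/(16000L\log n)$. Adjacent success probabilities differ by at least $2\kappa$. By Hoeffding's inequality, except with probability $2n^{-3}$, the success frequency in each segment of the Bernoulli sequence is within $\sqrt{2(\log n)/\ell}$ of its mean. For $C$ large, this is at most $\kappa/2$, and also $\ell\ge3\lceil75\kappa^{-2}\log n\rceil$. All rank signals are then at least $\kappa$, and Proposition 2 applies. ∎

## S.4 Proof of Theorem 3

**Construction.** Let $\nu=\lceil7\log n\rceil$. Give each position an independent uniform colour in $\{0,\dots,\nu\}$. Cut the subsequence of colour $0$ into consecutive blocks of length $L$, discarding any remainder. Apply $\hat\vartheta$ to each block to obtain landmarks $v_1,v_2,\dots$, of which there are at most $n$.

Independently for each $i\in[\nu]$, attach to each landmark $v_j$ a fair sign $\epsilon_j$ and an exponential variable $E_j$ with mean $20r$. Define

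$$
j(x)=\arg\min_j\{\operatorname{dist}(x,v_j)-E_j\},\qquad f_i(y)=\epsilon_{j(\hat\vartheta(y))},
$$

breaking ties by index. If there are no landmarks, put $f_i=0$.

Apply Algorithm 1 with $f_i$ to the subsequence of colour $i$, independently across $i$. The score at a position of colour $i\ge1$ is $i$ times its output bit. Positions of colour $0$ receive score $0$.

**Exactness.** Suppose $Z\overset d=\sigma_tZ$. There are three cases.

- If $t$ and $t+1$ have different colours, swap both their observations and their colours. This preserves the joint law and every subsequence, and it swaps the two scores.
- If both have colour $0$, their scores are equal.
- If both have colour $i\ge1$, condition on the colours, on the other subsequences and their outputs, and on $f_1,\dots,f_\nu$. The subsequence of colour $i$ remains invariant in law under the swap of two adjacent entries, so Theorem 1(i) applies.

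In each case the law of $S$, restricted to that case, is invariant under $\sigma_t$. The transformation is pivotal.

**Colours and landmarks.** Put $\varepsilon=\sqrt{2(\log n)/m}$. By Hoeffding's inequality, except with probability $Cn^{-2}$, every colour has frequency within $\varepsilon$ of $1/(\nu+1)$ in every segment. For $C_1$ large, each segment then has at least $\max(2L,C_0L\log^4n)$ positions of each colour.

In particular, each segment contains a complete block of colour $0$. By Assumption 1(i), except with further probability $n^{-2}$, every $\vartheta_k$ is within $r$ of a landmark. Condition on colours and landmarks with these properties.

**Separating the changes.** Fix $i$ and $x\in\Theta$. For every real $s$,

$$
\Pr(E_j>s+2r)\ge e^{-1/10}\Pr(E_j>s).
$$

Condition on the other exponentials and sum over $j$. This shows that, with probability at least $e^{-1/10}>0.9$, the minimum defining $j(x)$ is attained with a margin exceeding $2r$. On that event, $j(\cdot)$ is constant on the closed ball of radius $r$ around $x$.

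With probability at least $0.9$, all $E_j\le20r\log(10n)$. Then, for every $k$,

$$
\operatorname{dist}(\vartheta_k,v_{j(\vartheta_k)})\le r+20r\log(10n),
$$

so Assumption 1(ii) forces $j(\vartheta_k)\ne j(\vartheta_{k+1})$.

Fix $k$, and write $\theta_i(P)=\int f_i\,dP^L$. With probability at least $0.7\times1/2=0.35$, the function $\epsilon_{j(\cdot)}$ takes opposite constant values on the balls around $\vartheta_k$ and $\vartheta_{k+1}$. By Assumption 1(i), in that case

$$
|\theta_i(P_k)-\theta_i(P_{k+1})|\ge2(1-2n^{-3})\ge1. \tag{S.6}
$$

Since $0.65^\nu\le n^{-3}$, except with probability $n^{-2}$ every $k$ satisfies (S.6) for some $i$.

**The rank signal.** Condition also on the functions $f_i$. The subsequences of colours $1,\dots,\nu$ follow the independent changepoint model, and all their segments are long.

Apply Theorem 1(ii) and Hoeffding's inequality to each of them. Except with probability $Cn^{-2}$, for all $i\in[\nu]$ and all $k$, the frequency of score $i$ in $I_k$ is within $2\varepsilon$ of $\psi(\theta_i(P_k))/(\nu+1)$. By (S.6), at every changepoint the frequency of some score changes by at least

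$$
\frac1{8000L(\nu+1)\log n}-4\varepsilon\ge\frac{2c}{L\log^2n},
$$

provided $C_1$ is large. The empirical distribution functions then differ by at least half this amount. This proves the signal bound. Enlarging $C_1$ if necessary, Proposition 2 gives the localization statement. ∎

## S.5 Proof of Theorem 4

### S.5.1 Part (i)

Take $\Theta=\mathcal Q$ with the metric $H$, and let $\hat\vartheta$ be a maximum likelihood estimator. Markov's inequality for the square root of the likelihood ratio gives, for $P\in\mathcal Q$,

$$
P^L\{H(\hat\vartheta,P)>r\}\le\sum_{Q:\,H(P,Q)>r}\{1-H^2(P,Q)\}^L\le ne^{-Lr^2}.
$$

Choose $r=h/\{41\log(10n)\}$ and $L=\lceil4r^{-2}\log n\rceil\le Ch^{-2}\log^3n$. Assumption 1 holds, and Theorem 3 gives the claim. ∎

### S.5.2 Part (ii)

We may assume $m\ge4$. Let $A$ be the first $\lfloor m/2\rfloor$ positions of $I_k$, and let $A'$ be the last $\lfloor m/2\rfloor$ positions of $I_{k+1}$. Choose $(\hat x,\hat\epsilon)\in[n]\times\{\pm1\}$ to maximize $\epsilon\{F_A(x)-F_{A'}(x)\}$, using a fixed rule for ties. This pair depends only on the ranks in $A\cup A'$. Put $\phi_t=\hat\epsilon\,\mathbf 1\{R_t\le\hat x\}$ and $\tau=\tau_k$.

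Consider the model in which $Z_{\tau+1}$ has law $P_k$ and nothing else is altered. There, pivotalness gives $\phi_\tau-\phi_{\tau+1}$ mean zero. The two models are at total variation distance $\mathrm{TV}(P_k,P_{k+1})$, and $|\phi_\tau-\phi_{\tau+1}|\le1$. In the true model, therefore,

$$
\mathbb E(\phi_\tau-\phi_{\tau+1})\le2\,\mathrm{TV}(P_k,P_{k+1}).
$$

By exchangeability within $I_k\setminus A$ and within $I_{k+1}\setminus A'$, the left side equals

$$
\mathbb E\big[\hat\epsilon\{F_{I_k\setminus A}(\hat x)-F_{I_{k+1}\setminus A'}(\hat x)\}\big]\ge\mathbb E\kappa_k-6\,\mathbb E\Xi .
$$

Here $\Xi$ is the largest uniform distance between the distribution function of one of the four sets $A$, $I_k\setminus A$, $A'$, $I_{k+1}\setminus A'$ and that of its segment. Each set has at least $m/4$ elements. By (S.5), $\mathbb E\Xi\le C\sqrt{(\log n)/m}$. ∎

### S.5.3 Part (iii)

**The model.** Let $D=(K+1)/2$, $\eta=2h^2$ and $\mathcal Z=\{0\}\cup\{\pm1\}^D\subset\mathbb R^D$. Define

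$$
P_{j,\pm}=(1-\eta)\delta_0+\eta\,\mathrm{Unif}\{z\in\{\pm1\}^D:z_j=\pm1\}.
$$

Use these laws on segments of length $m$, in the order $(1,+),(1,-),\dots,(D,+),(D,-)$. For adjacent laws, both $H^2$ and $\mathrm{TV}$ lie in $\{\eta/2,\eta\}$, as required. Put

$$
W_j(x)=n^{-1}\sum_{t:\,R_t\le x}Z_{tj}.
$$

**Comparison with a mixture.** Consider $n$ iid items, each with a uniform class $(j,\pm)$, an observation from that class, and a tie-breaker. The balanced vector of class counts is the mode of their multinomial law. It therefore has probability at least $(n+1)^{-2D}$. Conditioning on it and sorting by class gives our model. For a symmetric transformation, sorting does not change the rank of any item.

In the iid model, condition on the observations and tie-breakers. The ranks are then fixed. The classes are independent, and item $t$ has class $(j,\pm)$ with probability $(1\pm Z_{tj})/(2D)$. The number of items in that class with rank at most $x$ has mean

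$$
m\{x/n\pm W_j(x)\}\le2m.
$$

By Bernstein's inequality, it deviates from its mean by more than $ms$ with probability at most $2e^{-ms^2/5}$, for $0<s\le1$.

Take $s=C\sqrt{D(\log n)/m}$, which is at most $Ch^2\sqrt{(\log n)/K}$. If $s>1$, the assertion is trivial. Otherwise, take a union bound over classes and thresholds, and multiply by $(n+1)^{2D}$ to pass to our model. Except with probability $1/n$, the distribution function of each segment $(j,\pm)$ is uniformly within $s$ of $x/n\pm W_j(x)$. Hence

$$
\frac1K\sum_k\mathbb E\kappa_k\le2s+\frac1n+\frac4K\sum_{j=1}^D\mathbb E\|W_j\|_\infty . \tag{S.7}
$$

**Bounding the partial sums.** Let $X$ be the $n'\times D$ matrix whose rows are the nonzero observations, sorted by rank. Each initial segment of $[n']$ is a disjoint union of dyadic blocks, with at most one block of each size. There are at most $1+\log_2n$ sizes.

For the dyadic blocks $V\subset[n']$ of one size, the Cauchy–Schwarz inequality gives

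$$
\sum_j\max_V|(X^\top\mathbf 1_V)_j|\le\sqrt D\,\Big(\sum_V\|X^\top\mathbf 1_V\|_2^2\Big)^{1/2}\le\sqrt{Dn'}\,\|X\|_{\rm op}.
$$

Now $\mathbb En'=\eta n$, and $X^\top X=\sum_tZ_tZ_t^\top$ has mean $\eta n$ times the identity. Each of its entries has variance at most $\eta n$. Since $\eta n\ge D^2$,

$$
\mathbb E\|X\|_{\rm op}^2\le\eta n+D\sqrt{\eta n}\le2\eta n.
$$

Another application of Cauchy–Schwarz yields

$$
\sum_j\mathbb E\|W_j\|_\infty\le(1+\log_2n)\,\eta\sqrt{2D}.
$$

Finally, $1/n\le1/m\le h^2/\sqrt K$. Each term on the right of (S.7) is therefore at most $Ch^2(\log n)/\sqrt K$. ∎
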